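\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{algo}[definition]{Algorithm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\MmS}{\mathit{MmS}}
\newcommand{\mMS}{\mathit{mMS}}
\newcommand{\tot}[1]{\lVert #1\rVert}

\begin{document}

\title{Max-Min Share Allocations up to Half an Item\\ for Indivisible Chores and Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Max-min Share (MmS) fairness for $N$ agents with additive utilities, where the items are either all chores or all goods. Aziz, Rauchecker, Schryen and Walsh obtained their $(2-1/N)$-approximation for chores by showing that round robin misses each agent's share by at most $1-1/N$ times her largest item. We halve this error. For every $N$, and for chores as well as goods, we compute in polynomial time an allocation that misses each agent's share by at most $\frac12(1-1/N)$ times her largest item. To our knowledge, no coefficient bounded away from $1$ was known, and the algorithms behind the best general ratios for chores can lose almost a whole item. Our guarantee beats the ratio $13/11$ for chores whenever no chore exceeds $4/11$ of an agent's share, and the ratio $7/9$ for goods whenever no good exceeds $4/9$ of it. It does not improve these ratios for unrestricted item sizes. The analysis is tight for the computable bounds on the shares that we use. For chores, an error of $1/31$ of the largest item can be unavoidable, however small the items are.
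\end{abstract}

\section{Introduction}
We consider the division of indivisible items among $N$ agents with additive utilities. The items are goods if all utilities are non-negative and chores if all are non-positive. An agent's \emph{Max-min Share (MmS)} is the utility she can secure by splitting the items into $N$ bundles and receiving the worst one~\cite{Bud}. It is not always possible to give every agent her share, either for goods~\cite{PW} or for chores~\cite{ARSW}. This raises the question of how close one can get.

For chores, the first answer was given by Aziz, Rauchecker, Schryen and Walsh~\cite{ARSW}. Let $u^i_{\max}$ be the largest absolute utility that agent $i$ has for one item. Their analysis shows that round robin misses the share of agent $i$ by at most
\begin{equation}\label{eq:old}
\Bigl(1-\frac1N\Bigr)\cdot u^i_{\max},
\end{equation}
and that this is tight for round robin. No chore costs more than the share, so the ratio $2-1/N$ follows.

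Subsequent work reduced the ratio to $4/3$~\cite{BK}, $11/9$~\cite{HL} and $13/11$~\cite{HS}. These results bound the error by a fixed fraction of the share. When every bundle consists of many small items, they are weaker than~\eqref{eq:old}. We are not aware of any result that replaces the coefficient in~\eqref{eq:old} by a constant below $1$ for all $N$. Such a result cannot come from a comparison with the proportional share alone: with $N+1$ equal chores, some agent exceeds her proportional share by the full amount~\eqref{eq:old}.

\paragraph{Contributions}
We give polynomial-time algorithms that miss the share of every agent $i$ by at most
\[
\frac12\Bigl(1-\frac1N\Bigr)\cdot u^i_{\max}.
\]
This holds for every additive instance of chores (Theorem~\ref{thm:chores}) and every additive instance of goods (Theorem~\ref{thm:goods}). The number of agents is part of the input. The algorithms never compute a share, which would be NP-hard. They work against a more demanding benchmark given by an explicit formula, and for this benchmark the error is optimal for every $N$ (Proposition~\ref{prop:tight}).

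We also show that the algorithms behind the ratios $4/3$, $11/9$ and $13/11$ can lose almost a whole item (Proposition~\ref{prop:known}), and that a constant fraction of a chore must sometimes be lost (Proposition~\ref{prop:lower}).

If no item exceeds a $\gamma$-fraction of an agent's share, our approximation ratios are $1\pm\frac{\gamma}{2}(1-\frac1N)$. They are better than the best ratios known for general $N$ when $\gamma\le 4/11$ for chores and when $\gamma\le 4/9$ for goods. For unrestricted chores we obtain $\frac32-\frac1{2N}$, which improves on~\cite{ARSW} but not on $13/11$. The improvement that holds over all instances is the additive one.

\section{Related Work}
The best ratios known for all $N$ are $13/11$ for chores, due to Huang and Segal-Halevi~\cite{HS}, and $7/9$ for goods, due to Huang and Zhou~\cite{HZ}. For three agents the optimal ratios are known~\cite{LZH}. Ezra and Garbuz~\cite{EG} rule out a ratio below $31/30$ for chores. Lin et al.~\cite{LLTWZ} show that the optimal ratios tend to $1$ as $N$ grows, and Feige and Grinberg~\cite{FG} obtained this independently for goods. For a given $N$, all these guarantees allow an error proportional to the share, which can be arbitrarily large compared with $u^i_{\max}$.

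An error of one item is familiar from envy bounds~\cite{LMMS} and from scheduling on unrelated machines~\cite{LST}. Hill~\cite{Hill} gave guarantees that depend only on the total value and the largest item. For identical machines, which correspond to agents with identical utilities, Buchem et al.~\cite{BRVW} reduce the error to any fixed fraction of the largest job. Proposition~\ref{prop:lower} shows that this is impossible for agents with different utilities.

We use several existing ideas. The reduction to a common order of the items is due to Bouveret and Lema\^{\i}tre~\cite{BL}. Changing a bundle step by step and handing it to an agent who accepts it is the principle of bag filling; see~\cite{GHSSY,HL}. The counting bound in Lemma~\ref{lem:window} is known in machine scheduling~\cite{HGJ}, and the weights in Section~\ref{sec:goods} are a variant of mixed-integer rounding functions~\cite{NW}. Our contribution is a way to choose one bundle that preserves the relevant bounds for all agents at once, although they disagree on which items are large.

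\section{Definitions}
We follow the notation of~\cite{ARSW}. Let $\Pi_N(\M)$ be the set of partitions of the item set $\M$ into $N$ possibly empty bundles, and let $[k]=\{1,\dots,k\}$.

\begin{definition}
An \textbf{instance} $I=(\M,[N],(v_i)_{i\in[N]})$ specifies an additive utility function $v_i$ for each agent. It is \textbf{non-negative} (goods) if all utilities are at least $0$ and \textbf{non-positive} (chores) if all are at most $0$. In both cases we put $u_i:=|v_i|$ and $u^i_{\max}:=\max_{j\in\M}u_i(j)$.
\end{definition}

\begin{definition}
The \textbf{Max-min Share} and the \textbf{min-Max Share} of an additive function $v$ are
\[
\MmS^N_v(\M):=\max_{S\in\Pi_N(\M)}\min_{j\in[N]}v(S_j),\qquad
\mMS^N_v(\M):=\min_{S\in\Pi_N(\M)}\max_{j\in[N]}v(S_j).
\]
\end{definition}

For chores we have $\MmS^N_{v_i}(\M)=-\mMS^N_{u_i}(\M)$. We then call $u_i$ a cost and bound it from above.

A \emph{list} is a sequence $x=(x_1\ge\dots\ge x_m\ge0)$, with $x_j:=0$ for $j>m$. Its sum is $\tot{x}$. For a set $B$ of positions, we put $x(B):=\sum_{j\in B}x_j$. The list $x\setminus B$ is obtained by deleting these positions and renumbering the others. The list $x^i$ of agent $i$ consists of the numbers $u_i(j)$, $j\in\M$. For a function $w$ with $w(0)=0$ and a given list $x$, we write $w(x):=\sum_j w(x_j)$ and $w(B):=\sum_{j\in B}w(x_j)$.

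\begin{definition}
For $A,B\subseteq[m]$, we write $A\preceq B$ if $|A\cap[j]|\le|B\cap[j]|$ for all $j$. A \textbf{shift} of $A$ replaces a position $j\in A$, $j\ge2$, by $j-1\notin A$.
\end{definition}

\begin{definition}
For integers $k\ge0$ and $0\le r\le n$, the \textbf{window}
\[
W_n(k,r):=\{k(n-r)+1,\dots,kn+r\}
\]
consists of the last $(k+1)r$ positions of $[kn+r]$. The \textbf{window bounds} of a list $x$ are
\[
\sigma^-(x):=\max_{k\ge0,\ 1\le r\le N}\frac{x(W_N(k,r))}{r},\qquad
\sigma^+(x):=\min_{k\ge0,\ 0\le r<N}\frac{\tot{x}-x(W_N(k,r))}{N-r}.
\]
\end{definition}

Only $k\le m$ is relevant, so both bounds can be computed in polynomial time. The choices $(k,r)=(m,N)$ and $r=0$ show that $\sigma^+(x)\le\tot{x}/N\le\sigma^-(x)$.

\section{Properties of Additive MmS Approximation}
We first collect the facts that are shared by chores and goods. We then discuss how small an additive error can be.

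\subsection{Lists and Windows}
It suffices to allocate positions instead of items.

\begin{lemma}[\cite{BL}]\label{lem:order}
Given a partition $(B_1,\dots,B_N)$ of $[m]$, where $m=|\M|$, one can compute in polynomial time an allocation $S$ with $u_i(S_i)\ge x^i(B_i)$ for all $i$. The same holds with $\le$ in place of $\ge$.
\end{lemma}
\begin{proof}
For $j=1,\dots,m$, let the owner $i$ of position $j$ take a remaining item that maximizes $u_i$. Only $j-1$ items are gone, so this item is worth at least $x^i_j$. For the second claim, use the order $j=m,\dots,1$ and minimize $u_i$.
\end{proof}

\begin{lemma}\label{lem:dom}
Let $A\preceq B$ and let $x$ be a list.
\begin{enumerate}
\item We have $w(A)\le w(B)$ for every non-decreasing $w$ with $w(0)=0$.
\item We have $x\setminus B\le x\setminus A$ entrywise.
\item If $|A|=|B|$, then at most $m^2$ shifts lead from $A$ to $B$.
\end{enumerate}
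\end{lemma}
\begin{proof}
For $\ell\le|A|$, the $\ell$-th smallest position of $B$ is at most that of $A$. This gives the first claim. Applied to $[m]\setminus B\preceq[m]\setminus A$, it gives the second. For the third, repeatedly shift the first element of $A$ that differs from the corresponding element of $B$.
\end{proof}

The \emph{round-robin bundles} of a list $y$ of length $kn$ are $Q_a=\{a,a+n,\dots,a+(k-1)n\}$ for $a\in[n]$. The next lemma is the estimate behind~\eqref{eq:old}.

\begin{lemma}\label{lem:rr}
If any two of these $kn$ entries differ by at most $\Delta$, then
$y(Q_1)\ge\dots\ge y(Q_n)\ge y(Q_1)-\Delta$ and
\[
\frac{\tot{y}}{n}-\Bigl(1-\frac1n\Bigr)\Delta\le y(Q_n)\le\frac{\tot{y}}{n}\le y(Q_1)\le\frac{\tot{y}}{n}+\Bigl(1-\frac1n\Bigr)\Delta.
\]
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Otherwise, $y_{\ell n+1}\le y_{\ell n}$ gives $y(Q_1)-y(Q_n)\le y_1-y_{kn}\le\Delta$. The displayed bounds follow by averaging over the $n$ bundles.
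\end{proof}

\begin{lemma}\label{lem:window}
For every agent $i$, we have $\sigma^-(x^i)\le\mMS^N_{u_i}(\M)$ and $\sigma^+(x^i)\ge\MmS^N_{u_i}(\M)$.
\end{lemma}
\begin{proof}
The terms with $r=0$ are clear. Fix $k\ge0$, $r\ge1$ and a partition into $N$ bundles, adding zero items if necessary. Take the $r$ bundles that contain the most positions of $[kN+r]$. Either each of them contains at least $k+1$ such positions, or each other bundle contains at most $k$. In both cases the $r$ bundles contain at least $(k+1)r$ of these positions, so their total is at least $x^i(W_N(k,r))$. Averaging over these $r$ bundles proves the first claim. Averaging over the other $N-r$ proves the second.
\end{proof}

\subsection{Limits of Additive Approximation}
The following propositions are proved in the appendix. The first concerns two known algorithms for chores. For identical agents, the algorithm of~\cite{BK} is the \emph{largest-first rule}, which gives the largest remaining chore to a least loaded agent. The algorithm of~\cite{HL,HS} becomes \emph{first fit decreasing}. It fills one bundle at a time, always adding the largest chore that keeps the cost within a given threshold.

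\begin{proposition}\label{prop:known}
For every $\varepsilon>0$, each of the following happens for some chores instance in which all agents have the same cost function $u$. Here $\mu:=\mMS^N_u(\M)$.
\begin{enumerate}
\item The largest-first rule produces a bundle of cost more than $\mu+(1-\varepsilon)u_{\max}$.
\item First fit decreasing needs more than $N$ bundles for every threshold between $\mu$ and $\mu+(1-\varepsilon)u_{\max}$.
\end{enumerate}
\end{proposition}

An error proportional to $u^i_{\max}$ remains necessary when all items are small. This is a simple extension of the example in~\cite{EG}.

\begin{proposition}\label{prop:lower}
For every $\gamma>0$, there is a chores instance with four agents and $0<u^i_{\max}\le\gamma\cdot\mMS^4_{u_i}(\M)$ for all $i$, in which every allocation $S$ has an agent $i$ with $u_i(S_i)\ge\mMS^4_{u_i}(\M)+u^i_{\max}/31$.
\end{proposition}

Finally, the guarantees that we prove for the window bounds cannot be improved.

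\begin{proposition}\label{prop:tight}
For every $N\ge2$, there are lists $x$ and $y$ with $x_1,y_1>0$ such that
\begin{enumerate}
\item every $N$-partition of $x$ has a bundle of sum at least $\sigma^-(x)+\frac12(1-\frac1N)x_1$, and
\item every $N$-partition of $y$ has a bundle of sum at most $\sigma^+(y)-\frac12(1-\frac1N)y_1$.
\end{enumerate}
\end{proposition}

\section{Half-Item Approximation for MmS (Chores)}\label{sec:chores}
An agent whose costs are all zero can take everything, so we assume that there is no such agent. We scale each agent's costs once, at the start, so that $u^i_{\max}=2$. A position is \emph{large} for an agent if its entry in her list exceeds $1$, and \emph{small} otherwise. Adding a small position, or exchanging two large ones, changes her cost by at most $1$.

Agent $i$ is assigned the fixed number $C_i:=\sigma^-(x^i)-1/N>0$, computed from her initial list. She \emph{accepts} a bundle if it costs her at most $C_i+1$. We serve one agent at a time and delete her positions from all lists. We denote by $n$ the number of remaining agents and by $t_i$ the number of remaining positions that are large for $i$. A bundle is \emph{accepted} if some remaining agent accepts it. We omit the index $i$ when we discuss a single agent.

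\begin{definition}
An agent's list $x$ is \textbf{$n$-feasible for chores} if
\begin{align}
\tot{x}&\le nC+1,\tag{C1}\label{C1}\\
x(W_n(k,r))&\le rC+1\quad\text{for all $k\ge0$ and $r\in[n]$ with $x_{kn+r}>1$}.\tag{C2}\label{C2}
\end{align}
\end{definition}

Both conditions are preserved when entries decrease. The following algorithm selects one bundle. Its first two steps secure~\eqref{C2} for the next round, and its last step secures~\eqref{C1}.

\begin{algo}\label{alg:chores}
The input consists of $n\ge2$ agents whose lists are $n$-feasible for chores.
\begin{enumerate}
\item Put $K:=\max_i\lfloor t_i/n\rfloor$ and
\[
D_r:=\{1+\ell(n-r):0\le\ell<K\}\qquad(0\le r<n).
\]
Join $D_0\preceq D_1\preceq\dots\preceq D_{n-1}=[K]$ into one chain of shifts, using Lemma~\ref{lem:dom}.
\item Let $B$ be the last accepted bundle of this chain.
\item Starting from $B$, perform a shift or add one position as long as this can be done so that the result is accepted. Give the final bundle $B^*$ to an agent who accepts it.
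\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:cstart}
The bundle $D_0$ is accepted, so Algorithm~\ref{alg:chores} is well defined.
\end{lemma}
\begin{proof}
Take an agent with $t\ge Kn$. Her first $Kn$ entries are large, and $D_0$ is their first round-robin bundle. Lemma~\ref{lem:rr} and~\eqref{C1} give $x(D_0)\le(nC+1)/n+1-1/n=C+1$.
\end{proof}

\begin{lemma}\label{lem:c2}
For every agent, $x\setminus B^*$ satisfies~\eqref{C2} with $n-1$ in place of $n$.
\end{lemma}
\begin{proof}
Since $B\preceq B^*$, it suffices to consider $y:=x\setminus B$. Fix $k\ge0$ and $r\in[n-1]$ with $y_{k(n-1)+r}>1$. Put $a:=k(n-1-r)$. We have to show $y(Y)\le rC+1$ for
\[
Y:=W_{n-1}(k,r)=\{a+1,\dots,a+(k+1)r\}.
\]

\emph{Case 1: $k<K$.} From $D_0\preceq B$ we get
\[
y_j\le(x\setminus D_0)_j=x_{j+\lceil j/(n-1)\rceil}\qquad\text{for }j\le K(n-1).
\]
In particular $x_{kn+r+1}>1$. Thus~\eqref{C2} applies to
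\[
W:=W_n(k,r+1)=\{a+1,\dots,a+(k+1)(r+1)\}.
\]
For $1\le j\le(k+1)r$ we have $\lceil(a+j)/(n-1)\rceil\ge\lceil j/r\rceil$. Indeed, for $j\le kr$ this holds without rounding, and for $j>kr$ both sides equal $k+1$. Hence $y_{a+j}\le x_{a+j+\lceil j/r\rceil}$. The positions $a+j+\lceil j/r\rceil$ are exactly those that remain when the first of the $r+1$ round-robin bundles of $W$ is removed. By Lemma~\ref{lem:rr},
\[
y(Y)\le\frac{r}{r+1}\,x(W)\le rC+1.
\]

\emph{Case 2: $k\ge K$.} Every bundle of the chain consists of $K$ positions of $[Kn]$. So $y_j=x_{j+K}$ for $j>K(n-1)$, and position $k(n-1)+r+K$ is large in $x$. Since $t<(K+1)n$, this forces $k=K$. Hence the first $Kn+r$ positions are large in $x$.

If $D_r\preceq B$, then $B\subseteq[K(n-r)]$. In this case $y(Y)=x(W_n(K,r))\le rC+1$.

Otherwise $B$ has a successor $B'\preceq D_r$ in the chain. It is not accepted, so $x(D_r)\ge x(B')>C+1$. The shift from $B$ to $B'$ exchanges two large positions, which gives $x(B)>C$. Now $D_r$ is the first of the $n-r$ round-robin bundles of $[K(n-r)]$. By Lemma~\ref{lem:rr}, each of the other $n-r-1$ bundles costs more than $C$. These bundles make up the first $a$ entries of $x\setminus D_r$. As $y\ge x\setminus D_r$ entrywise, we obtain $y([a])\ge(n-r-1)C$. Therefore
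\[
y(Y)\le\tot{x}-x(B)-y([a])\le nC+1-C-(n-r-1)C=rC+1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:c1}
For every agent, $\tot{x\setminus B^*}\le(n-1)C+1$.
\end{lemma}
\begin{proof}
If $x(B^*)\ge C$, this follows from~\eqref{C1}. Suppose that $x(B^*)<C$. The agent would then accept any change that raises the cost by at most $1$. Since Step~3 has ended, $B^*$ contains all her small positions, and its large positions form an initial segment $[k]$. The remaining positions are therefore $k+1,\dots,t$. Any set of at most $k$ positions costs at most $x([k])<C$.

From $D_0\preceq B^*$ and $K\ge\lfloor t/n\rfloor$ we get $k\ge|D_0\cap[t]|\ge\lfloor t/n\rfloor$. Thus $t<(k+1)n$. If $t\le kn$, at most $k(n-1)$ positions remain, and they cost at most $(n-1)C$. Otherwise $t=kn+r$ with $r\in[n-1]$. The remaining positions then consist of $W_n(k,r)$ and $k(n-r-1)$ others. By~\eqref{C2}, they cost at most $rC+1+(n-r-1)C$.
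\end{proof}

\begin{theorem}\label{thm:chores}
For every non-positive instance, one can compute in polynomial time an allocation $(S_1,\dots,S_N)\in\Pi_N(\M)$ with
\[
v_i(S_i)\ \ge\ \MmS^N_{v_i}(\M)-\frac12\Bigl(1-\frac1N\Bigr)u^i_{\max}\qquad\text{for all }i\in[N].
\]
The inequality holds even with $-\sigma^-(x^i)$ in place of $\MmS^N_{v_i}(\M)$.
\end{theorem}
\begin{proof}
For $r\le N$ we have $r\sigma^-(x^i)\le rC_i+1$, so the initial lists are $N$-feasible. By Lemmas~\ref{lem:cstart}--\ref{lem:c1}, we can apply Algorithm~\ref{alg:chores} for $n=N,\dots,2$. By~\eqref{C1} for $n=1$, the last agent accepts all remaining positions. Each agent's cost is thus at most $C_i+1=\sigma^-(x^i)+1-1/N$. Undoing the scaling and applying Lemmas~\ref{lem:order} and~\ref{lem:window} gives the claim.

Every shift or addition increases the sum of $m+1-j$ over the positions $j$ of the bundle. Each round therefore makes at most $m^2$ changes, and the running time is polynomial.
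\end{proof}

\section{Half-Item Approximation for MmS (Goods)}\label{sec:goods}
For goods we again serve one agent at a time, but we need a different invariant. An agent whose utilities are all zero is content with any bundle, so we may replace her utilities by arbitrary positive ones. We scale so that $u^i_{\max}=2$ and define large positions, $n$ and $t_i$ as before. Agent $i$ now has the fixed number $C_i:=\sigma^+(x^i)+1/N$. She \emph{accepts} a bundle if it is worth at least $C_i-1$ to her.

A triple $(k,p,\rho)$ is \emph{admissible} for an agent if $k\ge0$ is an integer, $1\le\rho\le p$, and $kp+\rho=C$. Its \emph{weight function} is
\[
w(s):=\begin{cases}s&\text{if }s\le1,\\ \rho+\max(s-p,0)&\text{if }s>1.\end{cases}
\]
It is non-decreasing because $\rho\ge1$. Weights are used only in the analysis.

\begin{definition}
An agent's list $x$ is \textbf{$n$-feasible for goods} if
\begin{align}
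\tot{x}&\ge nC-1,\tag{G1}\label{G1}\\
w(x)&\ge n(k+1)\rho-1\quad\text{for every admissible triple }(k,p,\rho).\tag{G2}\label{G2}
\end{align}
\end{definition}

Both conditions are preserved when entries increase. We relate them to a single window. Write the number of large positions as $t=qn+h$ with $0\le h<n$. The \emph{last window} of $x$ is $X:=W_n(q,h)$. It consists of the last $(q+1)h$ large positions. Consider the condition
\begin{equation}
\tot{x}-x(X)\ge(n-h)C-1.\tag{G3}\label{G3}
\end{equation}

\begin{lemma}\label{lem:dual}
Suppose that~\eqref{G1} holds.
\begin{enumerate}
\item Condition~\eqref{G3} implies~\eqref{G2}.
\item If $x([q])\le C-1$, then~\eqref{G2} implies~\eqref{G3}.
\end{enumerate}
\end{lemma}
\begin{proof}
For an admissible triple we have $C-k(p-\rho)=(k+1)\rho$. Every large entry $s$ satisfies both $w(s)\ge\rho$ and $w(s)\ge s-(p-\rho)$.

For the first claim, fix such a triple. If $k<q$, there are at least $(k+1)n$ large entries, and~\eqref{G2} follows. If $k>q$, there are at most $kn$. Then $w(x)\ge\tot{x}-kn(p-\rho)$, and~\eqref{G1} suffices. If $k=q$, we use the first bound inside $X$ and the second for the $q(n-h)$ large entries outside $X$. This gives
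\begin{equation}\label{eq:split}
w(x)\ge(q+1)h\rho+\tot{x}-x(X)-q(n-h)(p-\rho).
\end{equation}
The right-hand side is at least $n(q+1)\rho-1$ exactly when~\eqref{G3} holds.

For the second claim, we may assume $x(X)>hC$, since otherwise~\eqref{G1} suffices. Let $p$ be the largest entry in $X$ and put $\rho:=C-qp$. Then $(q+1)p>C$, so $\rho<p$. The window $X$ starts after position $q$, so $qp\le x([q])\le C-1$ and $\rho\ge1$. Hence $(q,p,\rho)$ is admissible. For this triple~\eqref{eq:split} is an equality, and~\eqref{G2} gives~\eqref{G3}.
\end{proof}

The algorithm for chores was guided by an agent with the most large positions. For goods we use an agent with the fewest.

\begin{algo}\label{alg:goods}
The input consists of $n\ge2$ agents whose lists are $n$-feasible for goods.
\begin{enumerate}
\item Put $K:=\min_i\lfloor t_i/n\rfloor$. Append at most $n$ dummy positions of value zero so that the length $m$ of the lists is a multiple of $n$ and at least $(K+1)n$. Define
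\[
R:=\{n,2n,\dots,m\},\qquad T:=R\setminus[(K+1)n],\qquad B_z:=[K]\cup\{z\}\cup T
\]
for $Kn<z\le(K+1)n$.
\item Form an ascending chain. Its first part leads from $R$ to $B_{(K+1)n}$ by shifts inside $[Kn]$. Its second part is $B_{(K+1)n-1},\dots,B_{Kn+1}$. Let $B$ be the first accepted bundle. If $B$ lies in the first part, put $B^*:=B$.
\item Otherwise $B=B_z$ with $z=Kn+r$ and $r\in[n-1]$. Put $W:=W_n(K,r)$. Let $E$ consist of $z$ and the first $K$ positions of $W$, and let $F$ consist of the last $K+1$ positions of $W$. Form a descending chain from $B$: delete the positions of $T$ one by one, and then pass by reversed shifts to $E$ and on to $F$. Let $B^*$ be the last accepted bundle of this chain.
\item Give $B^*$ to an agent who accepts it.
\end{enumerate}
\end{algo}

The descending chain exists by Lemma~\ref{lem:dom}, since $F\preceq E\preceq[K]\cup\{z\}$.

\begin{lemma}\label{lem:gstart}
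The bundle $B_{Kn+1}$ is accepted, so Algorithm~\ref{alg:goods} is well defined.
\end{lemma}
\begin{proof}
Take an agent with $t<(K+1)n$. The set $[K]\cup\{Kn+1\}$ is worth at least the first round-robin bundle of $[(K+1)n]$. The set $T$ is the last round-robin bundle of the other positions, which are all small. Lemma~\ref{lem:rr} and~\eqref{G1} give $x(B_{Kn+1})\ge\tot{x}/n-(1-1/n)\ge C-1$.
\end{proof}

\begin{lemma}\label{lem:gstep}
For every agent, $x\setminus B^*$ is $(n-1)$-feasible for goods.
\end{lemma}
\begin{proof}
We distinguish four cases. In the first three we prove the claim for $x\setminus B$, which is enough because $B^*\preceq B$. For a list obtained by deleting a bundle, the conditions and the last window always refer to $n-1$ agents.

\emph{Case 1: $B=R$.} By Lemma~\ref{lem:rr}, $R$ carries at most a $1/n$-fraction of the value and of each weight. So both conditions are preserved.

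From now on $B$ has a predecessor $B'$ in the ascending chain, and $x(B')<C-1$.

\emph{Case 2: $B$ lies in the first part, or $t\ge(K+1)n$.} The shift from $B'$ to $B$ exchanges two large positions. Hence $x(B)<C$, and~\eqref{G1} is preserved. Moreover, $B'$ contains exactly $\lfloor t/n\rfloor$ large positions, just as $R$ does.

Fix an admissible triple and put $f(s):=\max(\min(s,p)-1,0)$. This function is non-decreasing, and
\[
w(s)=s-f(s)+(\rho-1)\cdot\mathbf 1_{s>1}.
\]
We bound the three terms on $B'$. By~\eqref{G1}, we have $x(B')<(\tot{x}+1)/n-1$. Lemmas~\ref{lem:dom} and~\ref{lem:rr} give $f(B')\ge f(R)\ge f(x)/n-f(2)$. The last term sums to at most $(\rho-1)t/n$. Together,
\[
w(B')<\frac{w(x)+1}{n}-1+f(2).
\]
Exchanging two large positions raises the weight by at most $\max(2-p,0)=1-f(2)$. Thus $w(B)<(w(x)+1)/n$, and
\[
w(x\setminus B)+1>\Bigl(1-\frac1n\Bigr)(w(x)+1)\ge(n-1)(k+1)\rho.
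\]
So~\eqref{G2} is preserved as well.

In the remaining cases, $B=B_z$ and $B'=B_{z+1}$ with $z=Kn+r$, and $t=Kn+h$ with $0\le h<n$. Since $x([K])\le x(B')<C-1$, Lemma~\ref{lem:dual} shows that $x$ satisfies~\eqref{G3}. By the same lemma, it suffices to establish~\eqref{G1} and~\eqref{G3} for the new list.

\emph{Case 3: $t\ne z$.} The positions $z$ and $z+1$ are both large or both small. So $x(B)<C$, and $y:=x\setminus B$ satisfies~\eqref{G1}.

If $t<z$, then $y$ has $K(n-1)+h$ large positions, where $h<r\le n-1$. Its last window $Y$ contains the same items as $X$. Hence
\[
\tot{y}-y(Y)=\tot{x}-x(X)-x(B)\ge(n-1-h)C-1,
\]
which is~\eqref{G3}.

If $t>z$, then $y$ has $K(n-1)+(h-1)$ large positions, and its last window $Y$ has $(K+1)(h-1)$ positions. Since $z+1$ is large, any $K+1$ positions are worth at most $x([K+1])\le x(B')+1<C$. So $y(Y)\le(h-1)C$, and~\eqref{G3} follows from~\eqref{G1}.

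\emph{Case 4: $t=z$.} Here $X=W$. Every bundle of the descending chain has exactly $K+1$ large positions. Each step deletes a small position or exchanges two large ones. Consequently $x(B^*)<C$ unless $B^*=F$. The list $y:=x\setminus B^*$ has $K(n-1)+(r-1)$ large positions. Its last window $Y$ has $(K+1)(r-1)$ positions, and~\eqref{G3} for $y$ reads
\begin{equation}\label{eq:new}
\tot{y}-y(Y)\ge(n-r)C-1.
\end{equation}

Suppose first that $B^*$ comes strictly before $E$ in the descending chain. Then $x(B^*)<C$, which gives~\eqref{G1} for $y$. Also $x(E)<C-1$. The first $K+1$ positions of $W$ differ from $E$ by at most one exchange of large positions, so any $K+1$ positions of $W$ are worth less than $C$. Since $y\le x\setminus E$ entrywise, we get $y(Y)\le x(W\setminus E)\le(r-1)C$. Thus~\eqref{eq:new} follows from~\eqref{G1}.

Otherwise $F\preceq B^*\preceq E$, so $B^*\subseteq W$. The items of $Y$ are then those of $W\setminus B^*$, and~\eqref{eq:new} is exactly~\eqref{G3} for $x$. If $x(B^*)<C$, then~\eqref{G1} is preserved. If not, then $B^*=F$ and $x(F)\ge C$. As $F$ holds the $K+1$ smallest entries of $W$, we have $y(Y)\ge(r-1)C$. Adding this to~\eqref{eq:new} gives~\eqref{G1} for $y$.
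\end{proof}

\begin{theorem}\label{thm:goods}
For every non-negative instance, one can compute in polynomial time an allocation $(S_1,\dots,S_N)\in\Pi_N(\M)$ with
\[
v_i(S_i)\ \ge\ \MmS^N_{v_i}(\M)-\frac12\Bigl(1-\frac1N\Bigr)u^i_{\max}\qquad\text{for all }i\in[N].
\]
The inequality holds even with $\sigma^+(x^i)$ in place of $\MmS^N_{v_i}(\M)$.
\end{theorem}
\begin{proof}
For $0\le h<N$ we have $(N-h)\sigma^+(x^i)\ge(N-h)C_i-1$. The initial lists therefore satisfy~\eqref{G1} and~\eqref{G3}, and they are $N$-feasible by Lemma~\ref{lem:dual}. By Lemmas~\ref{lem:gstart} and~\ref{lem:gstep}, we can apply Algorithm~\ref{alg:goods} for $n=N,\dots,2$. By~\eqref{G1} for $n=1$, the last agent accepts what remains. Each agent obtains at least $C_i-1=\sigma^+(x^i)-(1-1/N)$. We discard the dummy positions, undo the scaling, and apply Lemmas~\ref{lem:order} and~\ref{lem:window}.

At most $N^2$ dummy positions are added in total, and each chain on $m$ positions has $O(m^2)$ bundles. So the running time is polynomial.
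\end{proof}

\section{Consequences for Optimal MmS Fairness}
The \emph{optimal MmS ratio} $\lambda^I$ of an instance, introduced in~\cite{ARSW}, is the best $\lambda\ge0$ for which some allocation satisfies $v_i(S_i)\ge\lambda\cdot\MmS^N_{v_i}(\M)$ for all $i$. Here best means smallest for chores and largest for goods. Theorems~\ref{thm:chores} and~\ref{thm:goods} immediately give the following bounds.

\begin{corollary}
Let $I$ be an instance with $u^i_{\max}\le\gamma\cdot|\MmS^N_{v_i}(\M)|$ for all $i\in[N]$.
\begin{enumerate}
\item If $I$ is non-positive, then $\lambda^I\le1+\frac\gamma2(1-\frac1N)$. This is less than $13/11$ if $\gamma\le4/11$.
\item If $I$ is non-negative, then $\lambda^I\ge1-\frac\gamma2(1-\frac1N)$. This is more than $7/9$ if $\gamma\le4/9$.
\end{enumerate}
In both cases, an allocation that meets the bound can be computed in polynomial time for any number of agents.
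\end{corollary}

\section{Conclusions}
For additive chores and for additive goods, every agent can be brought within half of her largest item of her Max-min Share in polynomial time. For chores, the best coefficient valid for all instances lies between $1/31$ and $1/2$. By Proposition~\ref{prop:tight}, going below $1/2$ requires more information about the shares than the window bounds contain. Two further questions remain open. One is whether a single allocation can give each agent the better of our guarantee and the ratio $13/11$. The other is whether half an item suffices when goods and chores occur together.

\section*{Appendix}
\appendix

\section{Proof of Proposition~\ref{prop:known}}
For the first claim, take $N(N-1)$ chores of cost $N+1$ and $N+1$ chores of cost $N$. They form $N$ bundles of cost $N(N+1)$, so $\mu=N(N+1)$. The largest-first rule gives each agent $N-1$ chores of the first kind, and it gives one agent two chores of the second kind. Her cost is
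\[
N^2+2N-1=\mu+\frac{N-1}{N+1}\,u_{\max}.
\]
The claim follows for large $N$.

For the second claim, let $k\ge3$ and $N=k^3-k$. Take $N$ copies of a bundle with one chore of cost $\frac1{k-1}$, $k-2$ chores of cost $\frac1k$ and one chore of cost $\frac1{k+1}$. Each copy costs $1+2/N$, so $\mu=1+2/N$ and the total cost is $N+2$.

For $j\in\{k-1,k,k+1\}$, the number of chores of cost $1/j$ is divisible by $j$. With any threshold in $[1,1+\frac1{k+1})$, first fit decreasing therefore fills every bundle with equal chores of total cost exactly $1$. It needs $N+2$ bundles. Finally,
\[
\frac{1+\frac1{k+1}-\mu}{u_{\max}}=(k-1)\Bigl(\frac1{k+1}-\frac2N\Bigr)
\]
tends to $1$ as $k$ grows.\hfill$\Box$

\section{Proof of Proposition~\ref{prop:lower}}
Ezra and Garbuz~\cite[Section~5]{EG} give an instance with four agents and eleven chores in which every min-Max Share is $90$ and every allocation costs some agent at least $93$. Add $4L$ chores that cost $93$ to everybody. Then $u^i_{\max}=93$, and each min-Max Share lies between $93L$ and $93L+90$.

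If an agent receives more than $L$ new chores, her cost is at least $93L+93$. Otherwise every agent receives exactly $L$ of them, and the original chores again bring some agent to at least $93L+93$. This exceeds her share by at least $3=u^i_{\max}/31$. Any integer $L\ge1/\gamma$ proves the claim.\hfill$\Box$

\section{Proof of Proposition~\ref{prop:tight}}
Both lists will have $2N$ entries. A window $W_N(k,r)$ contains at most $2r$ of them: for $k\le1$ it has at most $2r$ positions, and for $k\ge2$ it starts after position $2N-2r$.

Let $x$ have one entry $2$ and $2N-1$ entries $1$. For $1\le r<N$, every window has sum at most $2r$, because it contains position $1$ only if $k=0$. Hence $\sigma^-(x)=2+1/N$. Every partition has a bundle of sum at least $3=\sigma^-(x)+1-1/N$.

Let $y$ have $N-1$ entries $2$ and $N+1$ entries $1$, so that $\tot{y}=3N-1$. For $1\le r<N$, every window has sum at most $3r-1$. Indeed, its sum is $2r$ if $k=0$, and it contains at most $r-1$ entries $2$ if $k\ge1$. All terms with $r\ge1$ in the definition of $\sigma^+(y)$ are therefore at least $3$, and $\sigma^+(y)=3-1/N$. Every partition has a bundle of sum at most $2=\sigma^+(y)-(1-1/N)$.\hfill$\Box$

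\end{document}
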